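# A Short Proof of Stability under Linear Attribution in Generative AI Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative AI (GenAI) search platform builds its response from publishers' documents and then decides which documents to credit. A publisher who edits her document therefore also moves the response against which all publishers are judged. Dekel, Madmon, Tennenholtz, and Kurland (2026) proved that, when attribution is linear and every document takes part in generation, the publishers nevertheless play an exact potential game, so their learning dynamics converge. We give a shorter proof of the full theorem. Relative relevance is an affine function of the response, so it can be evaluated separately at each point that enters the response. These values can be read off the definition, and averaging them produces the potential. The same observation shows that a game with partial retrieval has no exact potential unless generation ignores the documents altogether.

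## 1 Introduction

GenAI search gives publishers two ways to affect their exposure. By editing a document, a publisher can bring it closer to the platform's response, and she can pull the response toward it. The second effect is absent from ranking-based search, where documents are compared with a fixed query.

Dekel et al. (2026) model this competition as a game in an embedding space and ask which mechanisms force better-response dynamics to converge. They exhibit non-convergent dynamics for winner-takes-all attribution, for softmax attribution, and for linear attribution with partial retrieval. Their main result, and their only convergence guarantee, is their Theorem 3: linear attribution with generation from all documents induces an exact potential game.

The only earlier proof we know of is theirs. It writes the response as a function of the deviator's document, substitutes this into all the squared distances, expands, and collects coefficients. It then introduces an auxiliary quadratic function, expands that as well, and matches the two expansions.

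Our proof needs neither expansion. The attribution scores at an average of reference points equal the average of the scores at those points. We may therefore pretend that the platform responds with a single randomly chosen document, or with its own belief. Only distances between these points then appear, and the potential is made of exactly these distances.

This paper makes two contributions:

- We prove the theorem of Dekel et al., with the same potential and for all values of the parameters, in a few lines. The potential comes out of the argument and need not be known beforehand. No outside game-theoretic result is used.
- From the same observation, we show that a game with linear attribution is an exact potential game if and only if generation uses all documents or gives them zero weight.

## 2 Related Work

**Game Theory in Search Ecosystems.** Linear relative relevance is due to Madmon et al. (2025). They obtain a potential when the reference point is a fixed information need, because a publisher then affects only her own distance from it. We use their idea for every reference point other than the deviator's own document. The generative model, the potential function, and Theorem 1 below are due to Dekel et al. (2026). Competition for citations has also been modeled as a Stackelberg game between the platform and content suppliers (Xu, Guo, and Xiong 2026; Zhang, Wang, and Li 2026), with a focus on defenses against manipulation.

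**Scoring Rules and Potential Games.** The tools we use are classical. A difference of two squared distances from a point is affine in that point, a fact that underlies quadratic scoring rules (Brier 1950; Savage 1971). Relative relevance has the form of the competitive scoring rules of Kilgour and Gerchak (2004), which compare each forecaster with the average of her rivals. Symmetric pairwise interactions are a known source of potentials (Ui 2000), and pairwise squared distances appear as costs in opinion formation games (Bindel, Kleinberg, and Oren 2015). The passage from a bounded potential to convergence, and the four-profile test in our converse, come from Monderer and Shapley (1996). What we add is the observation that the affine property turns the generative game directly into a pairwise one.

## 3 Preliminaries

**Game Theory Notation.** The players form a set $N=\{1,\dots,n\}$. Player $i$ has an action set $X_i$ and a utility $u_i:X\to\mathbb R$, where $X=X_1\times\dots\times X_n$ is the set of profiles. For $f,g:X\to\mathbb R$, we write
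$$f\simeq_i g \quad\text{if } f-g \text{ does not depend on } x_i .$$

**Better-response, Equilibria, and Dynamics.** An **$\varepsilon$-better response** is a change in one player's action that raises her utility by more than $\varepsilon$. A profile at which nobody has one is an **$\varepsilon$-pure Nash equilibrium** ($\varepsilon$-PNE), or a **PNE** if $\varepsilon=0$. In **$\varepsilon$-better-response dynamics**, play starts anywhere, and at each step some player makes an $\varepsilon$-better response as long as one exists. The dynamics *converge* if they reach an $\varepsilon$-PNE after finitely many steps.

**Potential Games.** A function $\phi:X\to\mathbb R$ is an **exact potential** if every unilateral deviation changes $\phi$ and the deviator's utility by the same amount. Equivalently, $u_i\simeq_i\phi$ for every $i\in N$. A game that has such a function is an **exact potential game**.

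## 4 The Model

We recall the **generative publishers' game** of Dekel et al. (2026). Each of $n\ge2$ publishers chooses a document $x_i\in\mathcal V=[0,1]^p$. Documents are compared using
$$d(a,b)=\tfrac1p\|a-b\|_2^2 .$$

The user asks a question $x^*\in\mathcal V$. The platform has a belief $z\in\mathcal V$, a *retrieval weight* $\alpha\in[0,1]$, and a *context size* $k\in\{1,\dots,n\}$. It retrieves the set $S_k$ of the $k$ publishers nearest to $x^*$, with any rule for ties, and responds with
$$y(x)=(1-\alpha)z+\frac{\alpha}{k}\sum_{j\in S_k}x_j . \tag{1}$$

It will help to keep the reference point of the attribution rule as a separate argument.

**Definition 1.** The **linear relative relevance** of publisher $i$ at a profile $x$, with respect to a reference point $v\in\mathcal V$, is
$$\nu_i(x\mid v)=\frac1{n-1}\sum_{\ell\ne i}d(x_\ell,v)-d(x_i,v). \tag{2}$$
The **linear attribution function** with slope $m\in(0,\frac1n]$ gives her the score $\hat r_i(x)=\frac1n+m\,\nu_i(x\mid y(x))$.

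Publisher $i$ also pays for departing from her initial document $x_0^i\in\mathcal V$, at her own rate $\lambda_i>0$. Writing $d_i^0(x_i)=d(x_i,x_0^i)$, her **utility** is
$$u_i(x)=\frac1n+m\,\nu_i(x\mid y(x))-\lambda_i\,d_i^0(x_i). \tag{3}$$

## 5 Learning Dynamics of Strategic Publishers

We first decompose relative relevance, and then treat the cases $k=n$ and $k<n$. All proofs are in Appendix A.

### 5.1 The Linear Relative Relevance Function

**Observation 1.** *For every profile $x$ and publisher $i$,*
$$\nu_i(x\mid y(x))=(1-\alpha)\,\nu_i(x\mid z)+\frac{\alpha}{k}\sum_{j\in S_k}\nu_i(x\mid x_j). \tag{4}$$

Informally, publishers would have the same expected utilities if the platform responded with $z$ with probability $1-\alpha$, and otherwise quoted one retrieved document chosen uniformly at random.

### 5.2 Generation from All Documents

The following is Theorem 3 of Dekel et al. (2026).

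**Theorem 1.** *Every generative publishers' game with linear attribution and $k=n$ has the exact potential*
$$\Psi(x)=-(1-\alpha)m\sum_{i=1}^n d(x_i,z)-\frac{\alpha m(n-2)}{n(n-1)}\sum_{1\le i<j\le n}d(x_i,x_j)-\sum_{i=1}^n\lambda_i\,d_i^0(x_i).$$
*Moreover, for each $\varepsilon>0$, an $\varepsilon$-PNE exists and all $\varepsilon$-better-response dynamics converge.*

The random quotation explains the middle coefficient. When $j$ is quoted, the distance $d(x_i,x_j)$ counts against publisher $i$ with weight $1$. When $i$ is quoted, it counts in her favor with weight $\frac1{n-1}$. Each event has probability $\frac\alpha n$, so the net weight is
$$\frac\alpha n\Bigl(1-\frac1{n-1}\Bigr)=\frac{\alpha(n-2)}{n(n-1)},$$
and it is the same for both publishers in the pair.

Dekel et al. deduce the next statement from a separate theorem on games with acyclic dynamics. Here it is obtained within the proof of Theorem 1, by maximizing $\Psi$.

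**Corollary 1.** *Every game covered by Theorem 1 has a PNE.*

### 5.3 Generation from a Subset of Documents

Now suppose that $i$ is retrieved and $j$ is not. Since $j$ is never quoted, the distance between them helps $i$ and hurts $j$. This conflict rules out an exact potential.

**Theorem 2.** *A generative publishers' game with linear attribution is an exact potential game if and only if $k=n$ or $\alpha=0$.*

Dekel et al. (2026, Theorem 4) show that for each $k<n$ some instance has no exact potential. They compare mixed partial derivatives for a retrieved and a non-retrieved publisher, with $p=1$, $x^*=0$, and $\alpha=1$. We follow their choice of publishers, and Observation 1 extends the comparison to every instance with $\alpha>0$.

## 6 Concluding Remarks

Stability under linear attribution rests on two properties. Scores are affine in the response, which makes the interactions pairwise. All documents have the same weight in the response, which makes these interactions symmetric. Partial retrieval keeps the first property and loses the second.

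Theorem 2 concerns exact potentials only, and dynamics may converge in a game that has none. We leave open which instances with $k<n$ guarantee convergence.

## Appendix A: Omitted Proofs

**Proof of Observation 1.** Fix $x$. Each distance in (2) equals $\|v\|_2^2/p$ plus an affine function of $v$, and the coefficients of these distances sum to zero. Hence $\nu_i(x\mid v)$ is affine in $v$. Evaluating it at the convex combination (1) gives (4). $\square$

**Proof of Theorem 1 and Corollary 1.** Fix $i$. Directly from (2),
$$\nu_i(x\mid z)\simeq_i-d(x_i,z),\qquad \nu_i(x\mid x_j)\simeq_i-d(x_i,x_j)\ \ (j\ne i),\qquad \nu_i(x\mid x_i)=\frac1{n-1}\sum_{j\ne i}d(x_i,x_j).$$
Since $S_k=N$, equations (3) and (4) give
$$u_i(x)\simeq_i-(1-\alpha)m\,d(x_i,z)-\frac{\alpha m}{n}\Bigl(1-\frac1{n-1}\Bigr)\sum_{j\ne i}d(x_i,x_j)-\lambda_i\,d_i^0(x_i).$$
The right-hand side consists exactly of the terms of $\Psi$ that involve $x_i$. Thus $u_i\simeq_i\Psi$, and $\Psi$ is an exact potential.

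The continuous function $\Psi$ attains its maximum on the compact set $X$. At a maximizer no deviation is profitable, so it is a PNE, and hence an $\varepsilon$-PNE. Each $\varepsilon$-better response raises $\Psi$ by more than $\varepsilon$. As $\Psi$ is bounded above, all $\varepsilon$-better-response dynamics stop after finitely many steps, necessarily at an $\varepsilon$-PNE. $\square$

**Proof of Theorem 2.** Theorem 1 covers $k=n$. It also covers $\alpha=0$, because the game then does not depend on $k$.

Suppose that $k<n$ and $\alpha>0$. Choose $v\in\mathcal V\setminus\{x^*\}$ and set $a_t=x^*+\frac t3(v-x^*)\in\mathcal V$ for $t=0,1,2,3$. Then $d(a_s,a_t)=(s-t)^2\delta$, where $\delta=d(a_0,a_1)>0$.

Place publishers $2,\dots,k$ at $a_0$ and publishers $k+1,\dots,n-1$ at $a_3$; either group may be empty. For $s\in\{0,1\}$ and $t\in\{2,3\}$, let $x^{s,t}$ be the resulting profile with publisher $1$ at $a_s$ and publisher $n$ at $a_t$. In all four profiles, publishers $1,\dots,k$ are strictly nearer to $x^*$ than the rest, so $S_k=\{1,\dots,k\}$. Define
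$$\Delta f=f(x^{0,2})-f(x^{1,2})-f(x^{0,3})+f(x^{1,3}).$$
The linear operator $\Delta$ vanishes on any function that is independent of $x_1$ or independent of $x_n$. An exact potential $\phi$ would therefore satisfy $\Delta u_1=\Delta\phi=\Delta u_n$.

On these four profiles, express the utilities through (3) and (4). The only distance that depends on both $x_1$ and $x_n$ is $d(x_1,x_n)$, and
$$\Delta\, d(x_1,x_n)=(4-1-9+4)\,\delta=-2\delta .$$
Because $n\notin S_k$, this distance occurs in (4) only within $\nu_i(x\mid x_1)$. Its coefficient there is $\frac1{n-1}$ for $i=1$ and $-1$ for $i=n$. Consequently,
$$\Delta u_1=-\frac{2\alpha m\delta}{k(n-1)}<0<\frac{2\alpha m\delta}{k}=\Delta u_n ,$$
so the game has no exact potential. $\square$
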